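\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\bar{\mathbb{E}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\snorm}[1]{\lVert #1\rVert_{\star}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Gradient Bias Bound\\
for Asymptotic Variational Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{state-space model} (SSM), the \emph{online sequential
importance-weighted autoencoder} (OSIWAE) ascends an $M$-sample lower bound on
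the asymptotic \emph{contrast function}. Mastrototaro, M\"uller and Olsson
showed that its gradient differs from that of \emph{recursive maximum
likelihood} by $\mathcal{O}(M^{-1})$, uniformly in time and in the parameter.
We give a short, self-contained proof of this theorem, including the existence
and differentiability of the limiting objectives and the almost sure convergence
of the averaged gradients. The proof rests on two estimates. The first follows
from the product rule and controls the effect of the oldest observation on the
filter and its derivative. The second reduces the whole gradient bias to the
bias of the reciprocal of a sample mean. No measure-valued Markov chain,
projective metric or series expansion of the logarithm is needed, and the bounds
are explicit for every $M\ge1$.
\end{abstract}

\section{Introduction}

The \emph{importance-weighted autoencoder} (IWAE) of \citet{burda} bounds a
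log-likelihood from below by the expected logarithm of an average of $M$
importance weights. \citet{mmo} carried this construction over to streaming data
from \emph{state-space models} (SSMs). They apply the bound to each one-step
predictive likelihood and average over time, which gives the \emph{contrast lower
bound} (COLBO). Their algorithm, OSIWAE, maximises the COLBO by stochastic
approximation. Their main result, Theorem~3.3, states that both the OSIWAE update
direction and the gradient of the COLBO are within $\mathcal{O}(M^{-1})$ of their
counterparts in \emph{recursive maximum likelihood} (RML).

The original proof, which is the only one we know of, passes through some twenty
intermediate statements. Forgetting of the filter is derived from contraction in
Hilbert's projective metric. It is then transferred to the filter derivative, or
\emph{tangent filter}, through two families of auxiliary operators, following
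\citet{td}. Next, in the tradition of \citet{lgm}, the data, the filter and the
tangent filter are assembled into an extended Markov chain, for which geometric
ergodicity and a law of large numbers are proved on a class of Lipschitz
functions. Lastly, the bias is split into three parts by a power series that
converges for large $M$, and small $M$ is treated separately. The extended-chain
method has since been used for a different variational objective by
\citet{chagneux}.

Here we replace this development by two estimates. The first
(Lemma~\ref{lem:window}) says that discarding the oldest of $t+1$ observations
changes the filter and its derivative by $\mathcal{O}(t^2\rho^t)$, where
$\rho<1$. The change is a product of contractions, so a crude bound on the
derivative of each factor suffices. Summing over $t$ bounds the tangent filter.
It also writes each increment of the objective as a series of functions of
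finitely many observations, which can be averaged and differentiated term by
term. The second estimate (Lemma~\ref{lem:bias}) treats the two terms of the
OSIWAE gradient together. Both are expressed through one function of a real
variable, and the bias is controlled by the derivative of that function.

Several ingredients are classical. The forward smoothing kernels and their
minorisation come from \citet{dmg} and \citet[Lemma~1]{dmr}. Approximating
likelihood increments by truncating the past goes back to \citet{bp} and is also
the method of \citet{dmr}. Differentiating a product of kernels factor by factor
is standard in the perturbation theory of Markov chains. Stability of the tangent
filter is itself well known; see \citet{lgm}, \citet{td} and, for an approach
through backward kernels, \citet{dds}. For static models, the $M^{-1}$ behaviour
of IWAE gradients is studied by \citet{surendran} and \citet{dr}, and in
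score-function form by \citet{dtz}. Singling out one of the $M$ samples is
familiar from \citet{mr} and already appears in the gradient formula of
\citet{mmo}. Our contribution is the short route to the theorem, and the proof
invokes no result from these works.

Section~\ref{sec:background} fixes the model, the objectives and the assumptions.
Section~\ref{sec:theory} states the results, and Appendix~\ref{app:proofs} proves
them in full.

\section{Background}\label{sec:background}

\subsection{Model and notation}

Consider an SSM with measurable state and observation spaces $\X$ and $\Y$,
initial density $m_0$, transition density $m_\theta(x,x')$ and emission density
$g_\theta(x,y)$. Densities on $\X$ refer to a measure $\lambda$, and we write
$dx$ for $\lambda(dx)$. The parameter $\theta$ ranges over an open set
$\Theta\subseteq\mathbb{R}^p$. A convex set with nonempty interior serves equally
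well, with derivatives taken relative to it. We write $\norm{\cdot}$ for the
maximum norm on $\mathbb{R}^p$ and $y_{s:t}=(y_s,\dots,y_t)$.

The \emph{filter} associated with a string $y_{0:t}$ is the probability density
\[
 \phi^\theta[y_{0:t}](x_t)\propto\int m_0(x_0)g_\theta(x_0,y_0)
 \prod_{s=1}^t m_\theta(x_{s-1},x_s)g_\theta(x_s,y_s)\,dx_{0:t-1}.
\]
This defines $\phi^\theta[\cdot]$ for strings of any length. In particular,
$\phi^\theta[y_{1:t}]$ is the filter started from $m_0$ at time one. When the
record is understood, we put $\phi_t^\theta=\phi^\theta[y_{0:t}]$ and denote the
tangent filter by $\psi_t^\theta=\nabla_\theta\phi_t^\theta$.

The proposal is a probability density $r_\theta(x,y,\cdot)$ on $\X$. It is
reparameterised as the law of $h_\theta(x,y,U)$, where the law $\nu$ of $U$ does
not depend on $\theta$. The importance weight is
\begin{equation}\label{eq:w}
 w_\theta(x,y,u)=
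 \frac{m_\theta(x,h_\theta(x,y,u))\,g_\theta(h_\theta(x,y,u),y)}
 {r_\theta(x,y,h_\theta(x,y,u))}.
\end{equation}

\subsection{The asymptotic contrast function and the COLBO}

Let $y\in\Y$, let $\phi$ be a probability density on $\X$, and let
$\psi:\X\to\mathbb{R}^p$ be integrable. Put
\begin{equation}\label{eq:L}
 L_\theta(x,y)=\int m_\theta(x,x')g_\theta(x',y)\,dx'
 =\int w_\theta(x,y,u)\,\nu(du)
\end{equation}
and $Z_\theta(y,\phi)=\int L_\theta(x,y)\phi(x)\,dx$. The predictive
log-likelihood and the RML direction are
\begin{align*}
 V_\theta(y,\phi)&=\log Z_\theta(y,\phi),\\
 G_\theta(y,\phi,\psi)&=\frac{\int\nabla_\theta L_\theta(x,y)\phi(x)\,dx
 +\int L_\theta(x,y)\psi(x)\,dx}{Z_\theta(y,\phi)}.
\end{align*}
Let $(X^i,U^i)_{i\ge1}$ be independent with law $\phi\otimes\nu$. Write
$W_i=w_\theta(X^i,y,U^i)$ and $\dot W_i=\nabla_\theta w_\theta(X^i,y,U^i)$. The
corresponding OSIWAE quantities are
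\begin{align*}
 V_\theta^M(y,\phi)&=\E\Bigl[\log\frac{W_1+\dots+W_M}{M}\Bigr],\\
 G_\theta^M(y,\phi,\psi)&=
 \E\Bigl[\frac{\dot W_1+\dots+\dot W_M}{W_1+\dots+W_M}\Bigr]\\
 &\quad+M\iint\E\Bigl[\log\frac{w_\theta(x,y,u)+W_2+\dots+W_M}{M}\Bigr]
 \psi(x)\,dx\,\nu(du).
\end{align*}
Along a data stream $(Y_t)_{t\ge0}$, the \emph{contrast} $\ell(\theta)$ is the
long-run average of $V_\theta(Y_{t+1},\phi_t^\theta)$. The COLBO
$\ell^M(\theta)$ is the long-run average of $V_\theta^M(Y_{t+1},\phi_t^\theta)$.

\subsection{Assumptions}

\begin{assumption}\label{ass:model}
There are $\eps\in(0,1)$ and $\kappa\ge1$ such that the following holds for all
$\theta$ and all arguments. The densities $m_\theta$, $g_\theta$ and $r_\theta$
take values in $[\eps,\eps^{-1}]$. The functions $m_\theta(x,x')$ and
$g_\theta(x,y)$, and the three composite functions on the right of \eqref{eq:w},
are differentiable in $\theta$ with gradients of norm at most $\kappa$.
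\end{assumption}

\begin{assumption}\label{ass:data}
The data come from a time-homogeneous SSM $(X_t,Y_t)_{t\ge0}$ whose state
transition density is at least $\eps$. Its initial law and emission kernel are
arbitrary, and it need not belong to the parametric family.
\end{assumption}

Assumption~\ref{ass:model} collects the conditions that \citet{mmo} place on the
model and the proposal. Assumption~\ref{ass:data} is implied by their conditions
on the data. Continuity of the gradients is not required.

\section{Theoretical properties of the COLBO}\label{sec:theory}

The three statements below carry the same numbers as in \citet{mmo}. The first
shows that the objectives and their gradients are well defined.

\begin{proposition}\label{prop:limits}
Under Assumptions~\ref{ass:model} and~\ref{ass:data}, there are differentiable
functions $\ell$ and $\ell^M$, $M\ge1$, on $\Theta$ such that for each $\theta$,
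almost surely as $t\to\infty$,
\begin{align*}
 \frac1t\sum_{s=0}^{t-1}V_\theta(Y_{s+1},\phi_s^\theta)&\to\ell(\theta),&
 \frac1t\sum_{s=0}^{t-1}G_\theta(Y_{s+1},\phi_s^\theta,\psi_s^\theta)
 &\to\nabla\ell(\theta),\\
 \frac1t\sum_{s=0}^{t-1}V^M_\theta(Y_{s+1},\phi_s^\theta)&\to\ell^M(\theta),&
 \frac1t\sum_{s=0}^{t-1}G^M_\theta(Y_{s+1},\phi_s^\theta,\psi_s^\theta)
 &\to\nabla\ell^M(\theta).
\end{align*}
\end{proposition}

The second compares the values of the objectives.

\begin{proposition}\label{prop:values}
Under Assumptions~\ref{ass:model} and~\ref{ass:data}, for all $\theta\in\Theta$
and $M\ge1$,
\[
 \ell(\theta)-\frac{\eps^{-6}}{M}\le\ell^M(\theta)\le\ell^{M+1}(\theta)
 \le\ell(\theta).
\]
\end{proposition}

The main theorem compares their gradients.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:model}, there is a constant $C$, depending only on
$\eps$ and $\kappa$, such that for every sequence $(y_t)_{t\ge0}$ in $\Y$ and all
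$t\ge0$, $\theta\in\Theta$ and $M\ge1$,
\begin{equation}\label{eq:main}
 \norm{G_\theta^M(y_{t+1},\phi_t^\theta,\psi_t^\theta)
 -G_\theta(y_{t+1},\phi_t^\theta,\psi_t^\theta)}\le\frac CM.
\end{equation}
If Assumption~\ref{ass:data} also holds, then
$\norm{\nabla\ell^M(\theta)-\nabla\ell(\theta)}\le C/M$ for all $\theta$ and $M$.
\end{theorem}

The proof gives $C=4\eps^{-18}A$, with $A$ defined in \eqref{eq:A}. We have not
tried to optimise this constant.

\section{Conclusion}

The bias bound for OSIWAE follows from one estimate on the oldest observation and
one on the reciprocal of a sample mean. The only ergodic input is a law of large
numbers for finite blocks of the data. Assumption~\ref{ass:data} can therefore be
replaced by the condition that $(Y_t)_{t\ge0}$ is stationary and ergodic, with
Birkhoff's theorem in place of Lemma~\ref{lem:lln}. We bypass the geometric
ergodicity of the extended chain and do not reprove it. That property remains of
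separate interest for the convergence of the stochastic approximation iterates.

\appendix

\section{Proofs of Section~\ref{sec:theory}}\label{app:proofs}

The argument runs in the following order.
\begin{itemize}
 \item Section~\ref{app:notation} records some elementary rules.
 \item Section~\ref{app:forget} proves the estimate on the oldest observation.
 \item Section~\ref{app:exist} deduces Proposition~\ref{prop:limits}.
 \item Section~\ref{app:bias} proves the one-step bias estimate, and then
 Proposition~\ref{prop:values} and Theorem~\ref{thm:main}.
 \item Section~\ref{app:aux} proves the standard law of large numbers used in
 Section~\ref{app:exist}.
\end{itemize}

\subsection{Notation}\label{app:notation}

Assumption~\ref{ass:model} is in force throughout. We suppress $\theta$ and write
$\partial$ for the derivative in one of its coordinates. All bounds are uniform
in $\theta$, in the coordinate and in the observations. Put
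\[
 \rho=1-\eps^2,\qquad K=\kappa/\eps\ge1,\qquad B=\eps^{-3}.
\]
Since $m(x,\cdot)$ integrates to one, $\eps\le\lambda(\X)\le\eps^{-1}$.

\paragraph{Differentiation.}
An integral is differentiable in $\theta$, with the gradient taken under the
integral sign, whenever the integrand is differentiable and its gradient has an
integrable bound independent of $\theta$. This follows from the mean value
inequality and dominated convergence. It applies to all integrals over finitely
many states and auxiliary variables below, because $\lambda$ and $\nu$ are finite
and the only possibly unbounded factor is the fixed density $m_0$.

\paragraph{Relative derivatives.}
For nonnegative functions, a bound $|\partial f|\le cf$ is preserved by
integration, and the constants $c$ add under products and quotients. The constant
is $0$ for $m_0$. It is $K$ for $m$, for $g$ and for each of the three factors in
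\eqref{eq:w}. In particular,
\begin{equation}\label{eq:wbound}
 B^{-1}\le w\le B,\qquad|\partial w|\le3Kw.
\end{equation}

\paragraph{A norm.}
For a $\theta$-dependent function $f$ on $\X^n$, let
$\snorm f=\norm f_1+\norm{\partial f}_1$, where $\norm\cdot_1$ is the $L^1$ norm.
For a $\theta$-dependent scalar, let $\snorm f=|f|+|\partial f|$. The product rule
gives
\begin{equation}\label{eq:leibniz}
 \snorm{f\otimes f'}\le\snorm f\snorm{f'},\qquad
 \Bigl\lVert\int qf\Bigr\rVert_\star\le\sup(|q|+|\partial q|)\,\snorm f.
\end{equation}

\paragraph{Doeblin's contraction.}
We identify densities with measures, so $\norm\cdot_1$ also denotes total
variation. Kernels act by $\sigma F=\int\sigma(dx)F(x,\cdot)$. Suppose that a
Markov kernel $F$ satisfies $F(x,\cdot)\ge\eps^2\eta$ for all $x$ and some
probability measure $\eta$. If $\sigma$ has total mass zero, then so does
$\sigma F=\sigma(F-\eps^2\eta)$. The kernel $F-\eps^2\eta$ is nonnegative with
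mass $\rho$, so
\begin{equation}\label{eq:doeblin}
 \norm{\sigma F}_1\le\rho\norm\sigma_1.
\end{equation}

\subsection{Forgetting of the oldest observation}\label{app:forget}

Let $a_0=3K$ and $a_t=14Kt^2\rho^{t-2}$ for $t\ge1$, and put
\begin{equation}\label{eq:A}
 A=\sum_{t\ge0}a_t=3K+\frac{14K(1+\rho)}{\rho\,\eps^6}.
\end{equation}

\begin{lemma}\label{lem:window}
For every string of observations,
\[
 \snorm{\phi[y_{0:t}]-\phi[y_{1:t}]}\le a_t\quad(t\ge1),
 \qquad\snorm{\phi[y_{0:t}]}\le A\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
Fix $t\ge1$. Put $\beta_t(x)=g(x,y_t)$ and, for $s=t,\dots,2$,
\[
 \beta_{s-1}(x)=g(x,y_{s-1})\int m(x,z)\beta_s(z)\,dz,\qquad
 F_s(x,x')=\frac{m(x,x')\beta_s(x')}{\int m(x,z)\beta_s(z)\,dz}.
\]
Each $F_s$ is a Markov kernel with $F_s(x,\cdot)\ge\eps^2\beta_s/\int\beta_s$, so
it satisfies \eqref{eq:doeblin}. Cancelling the $\beta_s$ gives
\[
 \beta_1(x_1)\prod_{s=2}^tF_s(x_{s-1},x_s)
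 =g(x_1,y_1)\prod_{s=2}^tm(x_{s-1},x_s)g(x_s,y_s).
\]
Hence $\phi[y_{0:t}]=\mu F_2\cdots F_t$ and $\phi[y_{1:t}]=\mu'F_2\cdots F_t$,
where $\mu$ and $\mu'$ are the probability densities
\[
 \mu(x)\propto\beta_1(x)\int m_0(z)g(z,y_0)m(z,x)\,dz,\qquad
 \mu'(x)\propto\beta_1(x)m_0(x).
\]
With $\sigma=\mu-\mu'$, the difference of the two filters is
$\sigma F_2\cdots F_t$. Its $L^1$ norm is at most $2\rho^{t-1}$, and its
derivative is
\begin{equation}\label{eq:product}
 (\partial\sigma)F_2\cdots F_t
 +\sum_{s=2}^t\sigma F_2\cdots F_{s-1}(\partial F_s)F_{s+1}\cdots F_t.
\end{equation}

Each of $\mu$, $\mu'$ and $F_s$ is a ratio whose numerator and denominator are
integrals of products with at most $2t+1$ factors $m$ or $g$. Each therefore
satisfies $|\partial f|\le6Ktf$. Thus $\norm{\partial\sigma}_1\le12Kt$, and
$\partial F_s$ multiplies $L^1$ norms by at most $6Kt$. Moreover, $\sigma$,
$\partial\sigma$ and $\partial F_s(x,\cdot)$ all have mass zero. Every
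undifferentiated kernel in \eqref{eq:product} therefore acts on a measure of mass
zero and contributes a factor $\rho$. Each of the $t$ terms in
\eqref{eq:product} has norm at most $12Kt\rho^{t-2}$, and so
\[
 \snorm{\phi[y_{0:t}]-\phi[y_{1:t}]}\le2\rho^{t-1}+12Kt^2\rho^{t-2}\le a_t.
\]

For a single observation, $\phi[y_t]\propto m_0\,g(\cdot,y_t)$ satisfies
$\snorm{\phi[y_t]}\le1+2K\le a_0$. Restoring $y_{t-1},\dots,y_0$ one at a time
gives $\snorm{\phi[y_{0:t}]}\le a_0+\dots+a_t\le A$.
\end{proof}

\subsection{Existence of the COLBO}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Fix $M$, and let $v_t(y_{0:t+1})$ stand for either $V^M(y_{t+1},\phi[y_{0:t}])$
or $V(y_{t+1},\phi[y_{0:t}])$. Derivatives in this proof include the dependence
of the filter on $\theta$. Define
\[
 d_0=v_0,\qquad d_k(y_{0:k+1})=v_k(y_{0:k+1})-v_{k-1}(y_{1:k+1})\quad(k\ge1).
\]
We first show that, for some $c=c(\eps,\kappa,M)$,
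\begin{equation}\label{eq:dk}
 |d_k|+|\partial d_k|\le c\,a_k\qquad(k\ge0).
\end{equation}

We have $V^M(y,\phi)=\int q\,\phi^{\otimes M}$, where
\[
 q(x^{1:M})=\int\log\Bigl(\frac1M\sum_{i=1}^Mw(x^i,y,u^i)\Bigr)
 \nu^{\otimes M}(du^{1:M}).
\]
The product rule and the symmetry of $q$ give
$\nabla v_t=G^M(y_{t+1},\phi_t,\psi_t)$. By \eqref{eq:wbound},
$|q|+|\partial q|\le c_0:=\log B+3K$. Let $\phi$ and $\phi'$ be two filters, so
that $\snorm\phi,\snorm{\phi'}\le A$. Using \eqref{eq:leibniz}, and replacing the
$M$ factors one at a time, we get
\[
 \snorm{V^M(y,\phi)}\le c_0A^M,\qquad
 \snorm{V^M(y,\phi)-V^M(y,\phi')}\le c_0MA^{M-1}\snorm{\phi-\phi'}.
\]
Lemma~\ref{lem:window} now gives \eqref{eq:dk} for $V^M$.

For $V=\log Z$, the chain rule gives $\nabla v_t=G(y_{t+1},\phi_t,\psi_t)$. Here
$Z=\int L\phi$ with $|L|+|\partial L|\le4KB$, by \eqref{eq:L} and
\eqref{eq:wbound}. Hence $\snorm{Z(y,\phi)-Z(y,\phi')}\le4KB\snorm{\phi-\phi'}$,
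and $(Z,\partial Z)$ lies in $[B^{-1},B]\times[-4KBA,4KBA]$. On this rectangle,
$(\log Z,\partial Z/Z)$ is a bounded Lipschitz function of $(Z,\partial Z)$. This
gives \eqref{eq:dk} for $V$.

By telescoping, $v_s(y_{0:s+1})=\sum_{k=0}^sd_k(y_{s-k:s+1})$. Therefore
\begin{equation}\label{eq:average}
 \frac1t\sum_{s=0}^{t-1}v_s(Y_{0:s+1})
 =\sum_{k\ge0}\Bigl(\frac1t\sum_{s=k}^{t-1}d_k(Y_{s-k:s+1})\Bigr),
\end{equation}
where empty sums are zero. The $k$th bracket is bounded in absolute value by
$ca_k$. By Lemma~\ref{lem:lln}, it converges almost surely to
$\Es[d_k(Y_{0:k+1})]$, where $\Es$ is expectation under the stationary law of the
data. Since $\sum_ka_k<\infty$, dominated convergence shows that
\eqref{eq:average} tends almost surely to
\begin{equation}\label{eq:series}
 \sum_{k\ge0}\Es[d_k(Y_{0:k+1})].
\end{equation}
This series defines $\ell^M(\theta)$ or $\ell(\theta)$, respectively. The same
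argument applied to $\nabla v_s$ shows that its averages tend almost surely to
$\sum_k\Es[\nabla d_k(Y_{0:k+1})]$. Finally, $\Es$ does not depend on $\theta$,
and $\norm{\nabla d_k}\le ca_k$. By the differentiation rule of
Section~\ref{app:notation}, applied to the sum and the expectation together,
\eqref{eq:series} is differentiable and has this last series as its gradient.
\end{proof}

The constant $c$ depends on $M$, but it serves only to justify the limits and
does not enter the bias bounds.

\subsection{Bias study}\label{app:bias}

\begin{lemma}\label{lem:bias}
Let $y\in\Y$, let $\phi$ be a probability density, and let
$\psi=(\psi^1,\dots,\psi^p)$ be integrable with $\int\psi=0$. Then for every
$M\ge1$,
\begin{gather}
 \norm{G^M(y,\phi,\psi)-G(y,\phi,\psi)}
 \le\frac{2B^6}{M}\Bigl(3K+\max_j\norm{\psi^j}_1\Bigr),\label{eq:gradbias}\\
 V(y,\phi)-\frac{B^2}{M}\le V^M(y,\phi)\le V^{M+1}(y,\phi)\le V(y,\phi).
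 \label{eq:valuebias}
\end{gather}
\end{lemma}

\begin{proof}
Write $Z=Z(y,\phi)=\E[W_1]$. For $a\in[B^{-1},B]$, define
\[
 S_a=\frac{a+W_2+\dots+W_M}{M},\qquad D(a)=M\,\E[\log S_a]-\frac aZ.
\]
Then $D'(a)=\E[1/S_a]-1/Z$. By symmetry, the first term of $G^M$ equals
$\E[\dot W_1/S_{W_1}]$. Condition on $(X^1,U^1)$ in this term, and use
\eqref{eq:L} to write $G$ in terms of $w=w(x,y,u)$. This gives
\begin{equation}\label{eq:identity}
 G^M-G=\iint D'(w)\,\nabla w\,\phi(x)\,dx\,\nu(du)
 +\iint\{D(w)-D(Z)\}\,\psi(x)\,dx\,\nu(du),
\end{equation}
where the constant $D(Z)$ could be subtracted because $\int\psi=0$.

It remains to bound $D'$. For $S>0$,
\begin{equation}\label{eq:reciprocal}
 \frac1S-\frac1Z=-\frac{S-Z}{Z^2}+\frac{(S-Z)^2}{Z^2S}.
\end{equation}
The numbers $a$, $Z$, $W_i$ and $S_a$ all lie in $[B^{-1},B]$, so
\[
 |\E[S_a-Z]|=\frac{|a-Z|}{M}\le\frac BM,\qquad
 \E[(S_a-Z)^2]=\frac{(a-Z)^2+(M-1)\operatorname{Var}W_1}{M^2}\le\frac{B^2}{M}.
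\]
Taking expectations in \eqref{eq:reciprocal} gives
$|D'|\le(B^3+B^5)/M\le2B^5/M$ on the whole interval. Consequently
$|D(w)-D(Z)|\le2B^6/M$. Since $\norm{\nabla w}\le3KB$, the identity
\eqref{eq:identity} yields \eqref{eq:gradbias}.

For \eqref{eq:valuebias}, let $S=(W_1+\dots+W_M)/M$, which has mean $Z$. Use
$\log x\le x-1$, then \eqref{eq:reciprocal}, and then
$\operatorname{Var}W_1\le\E[W_1^2]\le BZ$:
\[
 V-V^M=\E\Bigl[\log\frac ZS\Bigr]\le\E\Bigl[\frac ZS-1\Bigr]
 =\E\Bigl[\frac{(S-Z)^2}{ZS}\Bigr]
 \le\frac{B\operatorname{Var}W_1}{MZ}\le\frac{B^2}{M}.
\]
The other two inequalities follow from concavity of the logarithm, as in
\citet{burda}. Indeed, the mean of $M+1$ weights has expectation $Z$, and it is
the average of its $M+1$ leave-one-out means.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Apply \eqref{eq:valuebias} at $(Y_{s+1},\phi_s)$, average over $s$, and use
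Proposition~\ref{prop:limits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\int\phi_t=1$ for all $\theta$, we have $\int\psi_t=0$. By
Lemma~\ref{lem:window}, each coordinate of $\psi_t$ has $L^1$ norm at most $A$.
As $3K\le A$, the bound \eqref{eq:gradbias} gives \eqref{eq:main} with
$C=4B^6A=4\eps^{-18}A$. Now average along the data. By
Proposition~\ref{prop:limits}, the averages of $G^M-G$ converge almost surely to
$\nabla\ell^M(\theta)-\nabla\ell(\theta)$, which therefore has norm at most
$C/M$.
\end{proof}

\subsection{An auxiliary result}\label{app:aux}

\begin{lemma}\label{lem:lln}
Under Assumption~\ref{ass:data}, the state chain of the data has an invariant law
$\pi$. Let $\Es$ denote expectation when $X_0\sim\pi$. For every initial law,
every $k\ge0$ and every bounded measurable $f$ on $\Y^{k+1}$,
\[
 \frac1t\sum_{s=0}^{t-1}f(Y_{s:s+k})\to\Es[f(Y_{0:k})]\qquad\text{almost surely}.
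\]
\end{lemma}

\begin{proof}
The state kernel $P$ satisfies
$P(x,\cdot)\ge\eps\lambda\ge\eps^2\lambda/\lambda(\X)$. By \eqref{eq:doeblin}, it
is a strict contraction of the probability measures in total variation. It thus
has a fixed point $\pi$, and $\norm{P^n(x,\cdot)-\pi}_1\le2\rho^n$.

Assume $|f|\le1$ and put $\xi_s=f(Y_{s:s+k})-\Es[f(Y_{0:k})]$. For $n\ge1$, the
Markov property gives $|\E[\xi_{s+n}\mid X_{0:s},Y_{0:s}]|\le2\rho^n$, and hence
$|\E[\xi_s\xi_{s+k+n}]|\le4\rho^n$. It follows that
$\E[(t^{-1}\sum_{s<t}\xi_s)^2]=\mathcal{O}(t^{-1})$. This is summable along
$t=j^2$, so the averages tend to zero almost surely along the squares. Since the
$\xi_s$ are bounded and $(j+1)^2/j^2\to1$, the whole sequence of averages tends
to zero.
\end{proof}

\end{document}
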